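\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{example}{Example}
\newcommand{\G}{\mathbb G}
\newcommand{\C}{\mathbb C}
\newcommand{\mb}[1]{\mathbf{#1}}

\begin{document}

\title{Complex-Valued Robust Chinese Remainder Theorem With Unknown Random Moduli and Its Order-Optimal Dynamic Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the complex-valued Chinese remainder theorem (C-CRT) when the receiver does not know the moduli, as in a multi-channel self-reset analog-to-digital converter with uncalibrated thresholds and phase shifts. We fix $K\ge1$ and $L\ge2$ and take the first modulus as the unit. A block of $K$ independent samples, uniform in a disc of radius $R\ge1$, is reduced by the same $L$ moduli, with wrapped Gaussian errors of relative level $\sigma\le1$. Suppose that the reciprocals of the other moduli are independent and uniform within distance $\delta\le1$ of their nominal values. We prove that the largest range allowing reliable robust reconstruction is, up to constant factors,
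$$\min\Big\{\sigma^{1-L},\ \big(\sigma^{K-1}\delta\big)^{-\frac{L-1}{K+L-1}}\Big\}.$$
No estimator and no choice of nominal moduli can do better, and a joint maximum likelihood estimator attains this order for explicit nominal moduli. Thus, for $\delta=1$, the ratio $R/\sigma$ grows with exponent $KL/(K+L-1)$ in $1/\sigma$, compared with $L$ for known moduli. A lattice reduction algorithm reaches the same range from $\lceil KL/(L-1)\rceil$ samples, in time polynomial in $\log(2R/\sigma)$. Finally, when the moduli have equal magnitudes and independent uniform unknown phases, the optimal range for a single sample has order $\sigma^{-(L-1)/(L+1)}$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} Chinese remainder theorem (CRT) rebuilds a large number from several small remainders, and its robust versions do so when the remainders are noisy. For moduli with a common factor, a closed-form reconstruction is given in \cite{Wang_2010} and a maximum likelihood estimation (MLE) algorithm in \cite{Wang_2015}. Matrix moduli are treated in \cite{Xiao_2020,Guo_MD}, and the exact tradeoff between range and bounded errors in \cite{Guo_tradeoff}. A principal application is the multi-channel self-reset analog-to-digital converter (SR-ADC) \cite{Gan_2020,Gong_2021,Guo_precoded}. For this application, Li, Sun, Liao, and Xia \cite{Li_2025} developed an MLE-based complex-valued CRT (C-CRT), in which each complex modulus is realized by a phase shift followed by two SR-ADCs.

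These methods use the exact values of the moduli. In an SR-ADC, however, the threshold and the phase shift are analog quantities. A relative error $\delta$ in a modulus moves the remainder of a sample of size $R$ by about $\delta R$, so a large range appears to demand very accurate hardware. Sensitivity to the thresholds is studied for two channels in \cite{Yan_2025}. In this paper, we determine how much range remains when the moduli must be inferred together with the samples, without pilots. We call this the blind C-CRT.

The closest earlier work is that of Romanov and Ordentlich on blind unwrapping of real Gaussian vectors \cite{RO_2021,RO_2022}. They estimate a covariance matrix from many folded samples. The algorithm of \cite{RO_2022} concerns a rank-one model like ours and works with a growing number of channels. It relies on samples that happen not to be folded, so its sample size grows with the signal amplitude. For a known direction, the optimal order of the amplitude is also known; see \cite{Domanovitz_2017} and \cite[Sec.~1.1]{RO_2022}. Here the numbers of samples and channels are fixed while the range grows, so that typically every sample is folded. To our knowledge, the optimal range in this setting has not been determined before.

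There are four contributions. All concern a fixed number $K$ of independent samples, uniform in a disc, a fixed number $L$ of moduli that stay constant over the block, and Gaussian noise. The moduli follow the uniform distributions specified in Section~\ref{sec:model}; no worst-case guarantee is claimed. First, we give a necessary condition for robust reconstruction that holds for every estimator and all nominal moduli (Theorem~\ref{th:converse}). Second, we prove that this condition is sufficient, up to a constant factor, for a joint MLE with explicit nominal moduli (Theorem~\ref{th:gain}). This is the main result, and it covers every calibration error $0\le\delta\le1$. Third, for the same nominal moduli, we give a polynomial-time algorithm that reaches the optimal range for $K$ samples by using $\lceil KL/(L-1)\rceil$ samples (Theorem~\ref{th:fast}). Fourth, for moduli of equal magnitude and completely unknown phase, we show that the range can be extended even from one sample, and we find its optimal order (Theorem~\ref{th:phase}).

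Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:mle} presents the blind MLE and the fast algorithm. Section~\ref{sec:robust} proves the matching conditions for robust estimation, and Section~\ref{sec:conclusion} concludes.

\textit{Notations}: We write $\G=\mathbb Z[\mathrm i]$. Sans-serif letters are complex numbers, and bold letters are vectors or matrices. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\mathcal B_n$ is the closed unit ball of $\C^n$, and $\|\mb x\wedge\mb y\|^2=\|\mb x\|^2\|\mb y\|^2-|\mb x^*\mb y|^2$. The operation $\langle\cdot\rangle_1$ reduces all real and imaginary parts to $[0,1)$. Linear independence is over $\C$ unless stated otherwise. The constants in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on $K$ and $L$. So does the exponent $\eta>0$, which may change between statements.

\section{Blind C-CRT and Problem Description}\label{sec:problem}
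This section collects the lattice facts that we need and then describes the sampling model.

\subsection{Basic Facts on Gaussian Integer Lattices}
Let $L\ge2$, and let $V\subseteq\C^L$ be a subspace of complex dimension $d\ge1$ spanned by vectors of $\G^L$. Denote by $H(V)$ the $2d$-dimensional volume of a fundamental cell of $V\cap\G^L$. In particular, $H(\C^L)=1$. Let $\|\cdot\|_*$ be a Hermitian norm on $V$ whose closed unit ball has volume $v_*$. The following properties are standard, and short proofs are given in the Appendix.

\begin{property}\label{p:mink}
There are independent $\mb k_1,\ldots,\mb k_d\in V\cap\G^L$ with $\prod_i\|\mb k_i\|_*^2\lesssim H(V)/v_*$.
\end{property}

\begin{property}\label{p:count}
If the unit ball contains $d$ independent vectors of $\G^L$, then it contains $O(v_*/H(V))$ points of $\G^L$.
\end{property}

\begin{property}\label{p:short}
Let $\rho,\tau,\mu>0$. The set of $\mb h\in\mathcal B_L$ for which some nonzero $\mb k\in\G^L$ satisfies
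\begin{equation}\label{eq:short}
\tau^2\|\mb k\|^2+\rho^2|\mb k^T\mb h|^2\le\mu^2
\end{equation}
has volume $O(\mu^{2L}\rho^{-2}\tau^{2-2L})$.
\end{property}

\begin{property}\label{p:bad}
Fix $\omega$ with $\omega^L=(3+4\mathrm i)/5$, and let
$$\mb u^\star=(1,\omega,\ldots,\omega^{L-1})^T.$$
Then $|\mb k^T\mb u^\star|\gtrsim\|\mb k\|^{1-L}$ for every nonzero $\mb k\in\G^L$.
\end{property}

We also use the Lenstra--Lenstra--Lov\'asz (LLL) algorithm \cite[Props.~1.12 and 1.26]{LLL}. It reduces a rational basis of a lattice of real rank $n$ in polynomial time. If the lattice contains $m$ vectors of length at most $\ell$ that are independent over $\mathbb R$, then the first $m$ reduced vectors have length at most $2^{(n-1)/2}\ell$.

\subsection{Problem Description and Uncalibrated SR-ADCs}\label{sec:model}
In the sampler of \cite{Gong_2021,Li_2025}, the channel with modulus $\mathsf M_j$ rotates a sample $\mathsf N$ by $-\arg\mathsf M_j$ and folds its real and imaginary parts with threshold $|\mathsf M_j|$. As a fraction of full scale, its output is $\langle\mathsf N\mathsf u_j\rangle_1$, where $\mathsf u_j=1/\mathsf M_j$ is the complex gain. Multiplying all samples and moduli by one complex number does not change the outputs. We therefore measure the samples in units of the first modulus, so that $\mathsf u_1=1$.

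Let $\mb z=(\mathsf N_1,\ldots,\mathsf N_K)^T$ and $\mb u=(\mathsf u_1,\ldots,\mathsf u_L)^T$. The receiver observes the $K\times L$ matrix
$$\mb Y=\langle\mb z\mb u^T+\mb W\rangle_1 .$$
The real and imaginary parts of the entries of $\mb W$ are independent Gaussian variables with mean $0$ and variance $\sigma^2$. The remainder errors thus have deviation $\sigma|\mathsf M_j|$, as in the simulations of \cite{Li_2025}. The matrix $\mb F\in\G^{K\times L}$ of folding Gaussian integers is defined by
\begin{equation}\label{eq:fold}
\mb Y+\mb F=\mb z\mb u^T+\mb W.
\end{equation}
The samples are independent and uniform in the disc $|\mathsf N|\le R$, and $\mb z,\mb u,\mb W$ are independent. Throughout,
$$K\ge1,\qquad L\ge2,\qquad 0<\sigma\le1\le R,\qquad Q=R/\sigma .$$
We consider two models for the gains.

\textbf{Model G (unknown gains)}: For $j\ge2$, $\mathsf u_j=\mathsf u_j^0+\delta\xi_j$, where the $\xi_j$ are independent and uniform in the unit disc, and $0\le\delta\le1$. The nominal vector $\mb u^0$, with $\mathsf u_1^0=1$, is chosen by the designer. The choice $\mb u^0=\mb u^\star$ means equal nominal thresholds and equally spaced nominal phase shifts.

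\textbf{Model P (unknown phases)}: The gains $\mathsf u_2,\ldots,\mathsf u_L$ are independent and uniform on the unit circle.

The receiver knows the model and its parameters, but not $\mb u$. We call a value of $\mb z$ or $\mb u$ admissible if it lies in the support of its distribution. Define
\begin{equation}\label{eq:load}
J=\begin{cases}(1+\delta Q)^2&\text{in Model G},\\ Q&\text{in Model P},\end{cases}
\qquad\quad \Lambda=Q^{2K}J^{L-1}\sigma^{2KL}.
\end{equation}
Informally, a sample has $Q^2$ resolvable values, an unknown gain has $J$, and $\mb Y$ has $\sigma^{-2KL}$. The load $\Lambda$ is the ratio of the number of inputs to the number of outputs.

\section{Blind MLE C-CRT and a Fast Algorithm}\label{sec:mle}
We first define the blind MLE. We then remove the parameter $\delta$ by a change of basis and give the fast algorithm.

\subsection{Blind MLE C-CRT}
The MLE of \cite{Li_2025} keeps the dominant term of each wrapped Gaussian density, and so minimizes a sum of squared circular distances. We use this criterion with the gains included among the unknowns:
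\begin{equation}\label{eq:mle}
(\hat{\mb z},\hat{\mb u},\hat{\mb F})\in\arg\min_{\mb z',\mb u',\mb F'}\|\mb Y+\mb F'-\mb z'\mb u'^T\|,
\end{equation}
where $\mb z',\mb u'$ are admissible and $\mb F'\in\G^{K\times L}$. The analysis below makes no approximation to the noise distribution.

By \eqref{eq:fold}, the minimum in \eqref{eq:mle} is at most $\|\mb W\|$. Hence
\begin{equation}\label{eq:basic}
\|\mb z\mb u^T-\hat{\mb z}\hat{\mb u}^T-(\mb F-\hat{\mb F})\|\le2\|\mb W\|.
\end{equation}
If $\hat{\mb F}=\mb F$, the first column gives $\|\hat{\mb z}-\mb z\|\le2\|\mb W\|$, so the estimate is robust. We will repeatedly use Markov's inequality in the form
\begin{equation}\label{eq:noise}
\Pr(\|\mb W\|>t\sigma)\le2KL\,t^{-2}.
\end{equation}

In Model P with $K=1$, the phases can be minimized out of \eqref{eq:mle}, which leaves
$$|\hat{\mathsf N}_1|\in\arg\min_{0\le y\le R}\ \sum_{j=1}^L\min_{\mathsf f\in\G}\big(|\mathsf Y_{1j}+\mathsf f|-y\big)^2 .$$
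The objective is piecewise quadratic with $O(R^2)$ pieces, so a sorted one-dimensional search solves the problem. The common magnitude of the channel inputs plays the part that the common remainder plays in \cite{Li_2025}.

\subsection{Change of Channel Basis}
The next step takes integer combinations of the channels, an idea from integer-forcing source coding \cite{OE_2017}.

\begin{proposition}\label{pr:basis}
In Model G with $\mb u^0=\mb u^\star$, put $\epsilon=\max\{\delta,1/Q\}$. There are $C_0\asymp1$ and a nonsingular $\mb B\in\G^{L\times L}$ such that
$$\|\mb B\|\le C_0\epsilon^{-1/L},\qquad \|\mb B\mb u\|\le C_0\epsilon^{1-1/L}$$
for every admissible $\mb u$. Such a matrix can be computed in time polynomial in $\log(2Q)$.
\end{proposition}

\begin{IEEEproof}
Let $\|\mb k\|_*^2=\|\mb k\|^2+\epsilon^{-2}|\mb k^T\mb u^\star|^2$. By Property~\ref{p:bad}, every nonzero $\mb k\in\G^L$ satisfies
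$$\|\mb k\|_*^L\ge\|\mb k\|^{L-1}\epsilon^{-1}|\mb k^T\mb u^\star|\gtrsim\epsilon^{-1}.$$
The unit ball has volume $\asymp\epsilon^2$. Property~\ref{p:mink} gives $L$ independent vectors with $\prod_i\|\mb k_i\|_*\lesssim\epsilon^{-1}$, so each has $\|\mb k_i\|_*\lesssim\epsilon^{-1/L}$. Take them as the rows of $\mb B$. Both bounds follow, because $\|\mb u-\mb u^\star\|\le\sqrt L\,\epsilon$.

For the computation, replace $\epsilon$ by a nearest power of two and $\mb u^\star$ by a dyadic approximation within $\epsilon$. This changes $\|\cdot\|_*$ by a bounded factor. LLL reduction then gives a real basis of $\G^L$ with norms $O(\epsilon^{-1/L})$, from which we select $L$ independent vectors.
\end{IEEEproof}

For the analysis only, let $\mathsf c$ be independent of everything else and uniform on the annulus $\frac12\le|\mathsf c|\le1$. Put
\begin{equation}\label{eq:gh}
\mb g=\frac{\mb z}{2\mathsf c\sqrt K R},\qquad
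\mb h=\frac{\mathsf c\,\mb B\mb u}{C_0\epsilon^{1-1/L}},\qquad
\rho=2C_0\sqrt K R\,\epsilon^{1-1/L},\qquad
\sigma_1=C_0\sigma\epsilon^{-1/L}.
\end{equation}
By enlarging $C_0$ by a factor less than two, we may assume that $\sigma_1$ is a power of two. Then $(\mb g,\mb h)\in\mathcal B_K\times\mathcal B_L$, and
\begin{equation}\label{eq:scaled}
\mb z\mb u^T\mb B^T=\rho\,\mb g\mb h^T,\qquad \sigma\|\mb B\|\le\sigma_1 .
\end{equation}
Since $\rho/\sigma_1=2\sqrt K\epsilon Q$, we also have
\begin{equation}\label{eq:sameload}
1\le\rho/\sigma_1\asymp\sqrt J,\qquad (\rho/\sigma_1)^{2(K+L-1)}\sigma_1^{2KL}\asymp\Lambda .
\end{equation}

There are two cases. If $\delta Q\le1$, then $J\asymp1$ and
\begin{equation}\label{eq:calibrated}
\rho\asymp\sigma_1\asymp\Lambda^{1/(2KL)}.
\end{equation}
If $\delta Q>1$, then $(\mb g,\mb h)$ has a density bounded by a constant. To see this, note that $\epsilon=\delta$. The vector $\mb h$ is the image of $(\mathsf c,\mathsf c\xi_2,\ldots,\mathsf c\xi_L)^T$, which has bounded density, under the matrix
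$$C_0^{-1}\delta^{1/L-1}\,\mb B\,[\mb u^\star,\delta\mb e_2,\ldots,\delta\mb e_L],$$
where the $\mb e_j$ are the coordinate vectors. Its determinant has absolute value $C_0^{-L}|\det\mb B|\gtrsim1$. Moreover, given $\mathsf c$ and the $\xi_j$, the vector $\mb g$ has bounded density.

\subsection{Fast Blind C-CRT Algorithm}
The algorithm searches for integer combinations of the channels that are close to Gaussian integers for all samples at once. This use of lattice reduction comes from simultaneous Diophantine approximation \cite{LLL}. Related uses with noisy periodic data appear in \cite{Song_2021,Regev_2025}.

\begin{enumerate}
\item Round $\mb Y$ to a dyadic matrix $\tilde{\mb Y}$ with $O(\log(2Q))$ bits per entry and $\|\tilde{\mb Y}-\mb Y\|\le\sigma$. Compute $\mb B$ and $\mb Y_1=\tilde{\mb Y}\mb B^T$.
\item If $\delta Q\le1$, let $\hat{\mb F}_1\in\G^{K\times L}$ be nearest to $-\mb Y_1$. Otherwise, LLL-reduce the lattice
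$$\mathcal L=\{(\sigma_1\mb k,\ \mb Y_1\mb k+\mb n):\mb k\in\G^L,\ \mb n\in\G^K\}$$
of real rank $2(K+L)$. Solve $\hat{\mb F}_1\mb k=\mb n$ for the pairs $(\mb k,\mb n)$ of the first $2L$ reduced vectors. Declare failure unless there is a unique solution.
\item Output $\hat{\mb F}=\hat{\mb F}_1(\mb B^T)^{-1}$, and let $\hat{\mb z}$ be the first column of $\mb Y+\hat{\mb F}$.
\end{enumerate}

\begin{theorem}\label{th:fast}
In Model G with $\mb u^0=\mb u^\star$ and fixed $K,L$, the algorithm runs in time polynomial in $\log(2Q)$. Except with probability $O((J\Lambda)^\eta)$, it returns $\hat{\mb F}=\mb F$, and then $\|\hat{\mb z}-\mb z\|\le\|\mb W\|$.
\end{theorem}

\begin{IEEEproof}
The lattice has fixed rank and a basis with $O(\log(2Q))$-bit entries, which gives the running time. For the error bound, we may assume that $J\Lambda$ is small. Let $t$ be a sufficiently small fixed positive power of $1/(J\Lambda)$. By \eqref{eq:noise}, it suffices to bound the probability that the algorithm fails and $\|\mb W\|\le t\sigma$. Put $\mb F_1=\mb F\mb B^T$. By \eqref{eq:fold} and \eqref{eq:scaled},
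\begin{equation}\label{eq:planted}
\mb Y_1+\mb F_1=\rho\,\mb g\mb h^T+\mb E,\qquad\|\mb E\|\le2t\sigma_1 .
\end{equation}
If $\delta Q\le1$, this matrix has norm less than $1/2$ by \eqref{eq:calibrated}, and rounding succeeds.

Let $\delta Q>1$. Define $s>0$ by $s^{-2L}=\rho^2\sigma_1^{2L-2}$. By \eqref{eq:sameload},
\begin{equation}\label{eq:algload}
s^{-2K}\le s^{-2K}(\rho/\sigma_1)^2=s^{-2(K+L)}\sigma_1^{-2L}\asymp(J\Lambda)^{1/L}.
\end{equation}
Let $\|\mb k\|_*^2=\sigma_1^2\|\mb k\|^2+\rho^2|\mb k^T\mb h|^2$. By Property~\ref{p:short} and the density bound, all nonzero $\mb k\in\G^L$ have $\|\mb k\|_*>1/(ts)$, except with probability $O(t^{-2L})$. The unit ball has volume $\gtrsim s^{2L}$. Property~\ref{p:mink} therefore gives $L$ independent vectors with $\|\mb k_i\|_*\lesssim t^{L-1}/s$.

Let $\mathcal L_0\subset\mathcal L$ be the sublattice defined by $\mb n=\mb F_1\mb k$. By \eqref{eq:planted}, its vector indexed by $\mb k$ has length $O(t\|\mb k\|_*)$. Using the $\mb k_i$ and $\mathrm i\mb k_i$, we conclude that the first $2L$ reduced vectors have length at most $\ell=C_1t^L/s$, for a constant $C_1$. By \eqref{eq:algload} and the choice of $t$, we have $3t\ell\le1/2$.

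Suppose that a vector of $\mathcal L\setminus\mathcal L_0$ has length at most $\ell$. Then $\|\mb k\|\le\ell/\sigma_1$, and the nonzero vector $\mb m=\mb n-\mb F_1\mb k\in\G^K$ satisfies
$$\|\mathsf b\,\mb g+\mb m\|\le3t\ell,\qquad \mathsf b=\rho\,\mb k^T\mb h .$$
This forces $|\mathsf b|\ge1/2$, and in particular $\mb k\ne0$. For fixed $\mb k$ and $\mb h$, there are $O(|\mathsf b|^{2K})$ possible $\mb m$, and each confines $\mb g$ to a ball of radius $3t\ell/|\mathsf b|$. Summing over the $O((\ell/\sigma_1)^{2L})$ nonzero $\mb k$ and using \eqref{eq:algload}, we bound the probability of such a vector by
$$O\big((\ell/\sigma_1)^{2L}(t\ell)^{2K}\big)\lesssim t^{2K+2L(K+L)}(J\Lambda)^{1/L}.$$
Outside these events, the first $2L$ reduced vectors belong to $\mathcal L_0$. They are independent over $\mathbb R$, so their vectors $\mb k$ span $\C^L$. Thus Step~2 returns $\mb F_1$.
\end{IEEEproof}

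\section{Robust Estimation for the Blind MLE C-CRT}\label{sec:robust}
We now show that every estimator fails when $\Lambda$ is large. We then show that the blind MLE succeeds when $\Lambda$ is small, in Model G for every $K$ and in Model P for $K=1$.

\subsection{A Necessary Condition}
\begin{theorem}\label{th:converse}
In Model G with any nominal vector, and in Model P, every estimator $\hat{\mb z}(\mb Y)$ satisfies
$$\Pr(\|\hat{\mb z}-\mb z\|\le1)\lesssim\Lambda^{-\eta}.$$
\end{theorem}

\begin{IEEEproof}
Assume $\Lambda\ge1$. Given $\mb z$, the columns $\mb y_1,\ldots,\mb y_L$ of $\mb Y$ are independent. Let $f_j(\cdot\mid\mb z)$ be their densities on the unit cell. Let $t\ge1$, and let $\mathcal A$ be the event $\|\mb z\|\ge R/t$, whose complement has probability at most $t^{-2}$.

Fix $j\ge2$. Let $\mathsf b$ be the difference of two independent copies of $\mathsf u_j$. The difference of two independent noise columns has density $\varphi(\mb x)=(4\pi\sigma^2)^{-K}e^{-\|\mb x\|^2/(4\sigma^2)}$. Hence
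\begin{equation}\label{eq:collision}
E\big[1_{\mathcal A}f_j(\mb y_j\mid\mb z)\big]
=E\Big[1_{\mathcal A}\int f_j(\mb y\mid\mb z)^2\,\mathrm d\mb y\Big]
=E\Big[1_{\mathcal A}\sum_{\mb a\in\G^K}\varphi(\mathsf b\mb z+\mb a)\Big].
\end{equation}
In both models, the term $\mb a=0$ is at most
$$\sigma^{-2K}E\,e^{-|\mathsf b|^2Q^2/(4t^2)}\lesssim t^2/(J\sigma^{2K}).$$
The other terms contribute $O(1)$ for each fixed $\mathsf b$. Indeed, if $|\mathsf b|R\le1/2$, then $\|\mathsf b\mb z+\mb a\|\ge\|\mb a\|/2$, and $\sum_{\mb a\ne0}\varphi(\mb a/2)\lesssim1$. If $|\mathsf b|R>1/2$, then $\langle\mathsf b\mb z\rangle_1$ has bounded density, while the periodization of $\varphi$ has integral one over a cell.

Thus \eqref{eq:collision} is $O(t^2m)$, where $m=1+1/(J\sigma^{2K})$. By Markov's inequality, except with probability $O(t^{-2})$, we have $f_j(\mb y_j\mid\mb z)\le t^4m$ for all $j\ge2$. On this event, the joint density of $(\mb z,\mb Y)$ is at most
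$$(\pi R^2)^{-K}(t^4m)^{L-1}f_1(\mb y_1\mid\mb z).$$
As a function of $\mb z$, the last factor is $\G^K$-periodic with integral one over a cell. Its integral over $\|\mb z-\hat{\mb z}(\mb Y)\|\le1$ is therefore $O(1)$. Integrating over $\mb Y$ gives
$$\Pr(\|\hat{\mb z}-\mb z\|\le1)\lesssim t^{-2}+t^{4L}m^{L-1}R^{-2K}\lesssim t^{-2}+t^{4L}(R^{-2K}+\Lambda^{-1}),$$
since $\Lambda=R^{2K}(J\sigma^{2K})^{L-1}$. Finally, $J\sigma^{2K}\le4R^2$ implies $\Lambda\lesssim R^{2KL}$, so $R^{-2K}\lesssim\Lambda^{-1/L}$. Take $t=\Lambda^{1/(8L^2)}$.
\end{IEEEproof}

\subsection{A Matching Sufficient Condition for Unknown Gains}
The following proposition is the main step. It says that a typical rank-one matrix is determined by its noisy remainders, up to the limit set by counting.

\begin{proposition}\label{pr:main}
Let $\rho,\tau>0$, $q=\max\{1,\rho/\tau\}$, and $\nu=q^{2(K+L-1)}\tau^{2KL}$. Call $(\mb g,\mb h)\in\mathcal B_K\times\mathcal B_L$ ambiguous if
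\begin{equation}\label{eq:amb}
\|\rho\,\mb g\mb h^T-\rho\,\mb g'\mb h'^T-\mb A\|\le\tau
\end{equation}
for some $(\mb g',\mb h')\in\mathcal B_K\times\mathcal B_L$ and some nonzero $\mb A\in\G^{K\times L}$. Then the set of ambiguous pairs has volume $O(\nu^{1/(4KL)})$.
\end{proposition}

\begin{IEEEproof}
We may assume that $\nu$ is small. If $\rho\le\tau$ or $K=1$, then $2\rho+\tau\le3\nu^{1/(2KL)}<1$, and no pair is ambiguous. Otherwise $q=\rho/\tau$, and by transposition we may assume $K\ge L\ge2$. Define $s>0$ by
$$s^{-2L}=q^2\tau^{2L}=\rho^2\tau^{2L-2}.$$
Then
\begin{equation}\label{eq:s}
\nu=q^{2L-2}s^{-2KL},\qquad s\ge\nu^{-1/(2KL)},\qquad q^2\le s^{2KL/(L-1)}.
\end{equation}
In particular, $s$ is large, and $\log q$ and $\log(1/\tau)$ are $O(\log s)$. By rescaling $\mb g'$, we may take $\|\mb h'\|=1$ in \eqref{eq:amb}.

\textit{Step 1: Two small sets of $\mb h$.} Suppose that \eqref{eq:amb} holds with $\|\mb h\wedge\mb h'\|\le2s/q$. A nonzero row $\mb a^T$ of $\mb A$ then satisfies $\|\mb a\|\le3\rho$ and $\|\mb a\wedge\mb h\|\le3s\tau$. So $\mb h$ lies within $3s\tau/\|\mb a\|$ of the line $\C\mb a$. The volume of all such $\mb h$ is at most a constant times
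$$\sum_{0<\|\mb a\|\le3\rho}(s\tau/\|\mb a\|)^{2L-2}\lesssim\rho^2(s\tau)^{2L-2}=s^{-2}.$$
Next, put $\mu=s^{-1-1/(2L)}$, and call $\mb h$ regular if no nonzero $\mb k\in\G^L$ satisfies \eqref{eq:short}. By Property~\ref{p:short}, the other $\mb h$ have volume $O(s^{-1})$. It remains to treat the ambiguous pairs for which $\mb h$ is regular and $\|\mb h\wedge\mb h'\|>2s/q$.

\textit{Step 2: Reduction to a $K$-th moment.} Take such a pair. Consider all vectors $\mb v=\mathsf b\mb h'+\mb e$ with $1\le|\mathsf b|\le2$, $\mb e\perp\mb h'$, and $\|\mb e\|\le1/q$. They fill a volume $\asymp q^{2-2L}$, and each $(\mb h,\mb v)$ belongs to
$$\mathcal U=\{(\mb h,\mb v):\mb h\in\mathcal B_L\text{ regular},\ \|\mb v\|\le3,\ \|\mb h\wedge\mb v\|\ge s/q\}.$$
For each row $i$ and each $\mathsf y_i$ within $1/q$ of $\mathsf g_i'/\mathsf b$, the vector $\rho\mathsf g_i\mb h-\rho\mathsf y_i\mb v$ lies within $5\tau$ of $\G^L$. Hence our pair has a set of witnesses $(\mb v,\mathsf y_1,\ldots,\mathsf y_K)$ of volume $\gtrsim q^{2-2L-2K}$. Define
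$$p(\mb h,\mb v)=q^2\operatorname{vol}\{(\mathsf x,\mathsf y)\in\C^2:|\mathsf x|,|\mathsf y|\le2,\ \operatorname{dist}(\rho\mathsf x\mb h-\rho\mathsf y\mb v,\G^L)\le5\tau\}.$$
By Fubini's theorem, the volume of the remaining ambiguous pairs is at most a constant times
\begin{equation}\label{eq:moment}
q^{2L-2}\iint_{\mathcal U}p(\mb h,\mb v)^K\,\mathrm d\mb h\,\mathrm d\mb v .
\end{equation}

\textit{Step 3: Poisson summation.} We take Fourier transforms with respect to the pairing $\mathrm{Re}(\mb k^T\mb x)$, for which $\G^L$ is self-dual. Fix nonnegative Schwartz functions $\psi_n$ on $\C^n$ that are at least one on $5\mathcal B_n$ and whose transforms are supported in $\frac12\mathcal B_n$. Such a function is obtained by dilating and scaling $|\chi|^2$, where $\hat\chi$ is smooth with compact support and $\chi(0)\ne0$. Then
\begin{align*}
p(\mb h,\mb v)&\le q^2\iint\psi_2(\mathsf x,\mathsf y)\sum_{\mb a\in\G^L}\psi_L\Big(\frac{\rho\mathsf x\mb h-\rho\mathsf y\mb v-\mb a}{\tau}\Big)\,\mathrm d\mathsf x\,\mathrm d\mathsf y\\
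&=q^2\tau^{2L}\sum_{\mb k\in\G^L}\hat\psi_L(\tau\mb k)\,\hat\psi_2(-\rho\mb k^T\mb h,\rho\mb k^T\mb v)
\ \lesssim\ s^{-2L}Z,
\end{align*}
where $Z=Z(\mb h,\mb v)$ is the number of points of $\G^L$ in the ellipsoid
$$\mathcal E=\{\mb k\in\C^L:\tau^2\|\mb k\|^2+\rho^2|\mb k^T\mb h|^2+\rho^2|\mb k^T\mb v|^2\le1\}.$$
Let $V$ be the span of these points and $d=\dim V$. We split \eqref{eq:moment} according to $d$. If $d=0$, then $Z=1$, and the contribution is $O(\nu)$ by \eqref{eq:s}.

For $d\ge1$, let $\mb h_V,\mb v_V\in\C^d$ be the orthogonal projections of $\bar{\mb h},\bar{\mb v}$ on $V$, written in an orthonormal basis. Property~\ref{p:count}, applied to $\mathcal E\cap V$, gives
\begin{equation}\label{eq:Z}
Z\lesssim\frac{\tau^{-2d}}{H(V)D_V},\qquad D_V=\det(\mb I+q^2\mb h_V\mb h_V^*+q^2\mb v_V\mb v_V^*).
\end{equation}

\textit{Step 4: The case $d=L$.} Here $H(V)=1$ and $D_V\ge q^4\|\mb h\wedge\mb v\|^2$. So $p\lesssim(q\|\mb h\wedge\mb v\|)^{-2}$. The pairs with $\|\mb h\wedge\mb v\|\le x$ have volume $O(x^{2L-2})$, because $\|\mb h\|^{2-2L}$ is integrable on $\mathcal B_L$. Summing over the dyadic ranges of $q\|\mb h\wedge\mb v\|\ge s$, we bound the contribution by a constant times
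$$\sum_{l\ge0}(2^ls)^{2L-2-2K}\lesssim s^{-2}.$$

\textit{Step 5: The case $1\le d\le L-1$.} We first bound the $L$-th moment of $Z$ by summing \eqref{eq:Z} over the possible subspaces. Ordering subspaces by $H(V)$ goes back to Schmidt \cite{Schmidt_1967}, but a crude count suffices here. Every possible $V$ is spanned by lattice vectors of length at most $1/\tau$, so $H(V)\le\tau^{-2d}$. By Property~\ref{p:mink}, $V$ is also spanned by lattice vectors with $\prod_i\|\mb k_i\|^2\lesssim H(V)$. Each of them has length $O(\tau^{-d})$. Therefore
\begin{equation}\label{eq:heights}
\sum_VH(V)^{-L}\lesssim\Big(\sum_{0<\|\mb k\|\lesssim\tau^{-d}}\|\mb k\|^{-2L}\Big)^d\lesssim(\log s)^d .
\end{equation}
For fixed $V$, substitute $q\mb h_V=\mb x$ and $q\mb v_V=(\mb I+\mb x\mb x^*)^{1/2}\mb y$. The Jacobian is $q^{-4d}(1+\|\mb x\|^2)$, and $D_V=(1+\|\mb x\|^2)(1+\|\mb y\|^2)$. Since $d\le L-1$,
\begin{equation}\label{eq:det}
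\iint_{\mathcal B_L\times3\mathcal B_L}D_V^{-L}
\lesssim q^{-4d}\int_{q\mathcal B_d}\frac{\mathrm d\mb x}{(1+\|\mb x\|^2)^{L-1}}\int_{\C^d}\frac{\mathrm d\mb y}{(1+\|\mb y\|^2)^L}
\lesssim q^{-4d}\log s .
\end{equation}
Combining \eqref{eq:Z}--\eqref{eq:det} with $\tau^{-2L}=q^2s^{2L}$ yields
$$\iint_{\mathcal U,\ \dim V=d}Z^L\lesssim q^{-2d}s^{2dL}(\log s)^L .$$

Since $\mb h$ is regular, distinct lattice points are more than $\mu$ apart in the norm whose unit ball is $\mathcal E$. Packing balls in $V$ gives $Z\lesssim\mu^{-2d}$. Thus
$$Z^K\lesssim s^{2d(K-L)+dK/L}Z^L .$$
By \eqref{eq:s}, the contribution to \eqref{eq:moment} is at most a constant times
\begin{align*}
\nu\,q^{-2d}s^{2dK+dK/L}(\log s)^L&=q^{2(L-1-d)}s^{-2K(L-d)+dK/L}(\log s)^L\\
&\le s^{-2dK/(L-1)+dK/L}(\log s)^L\le s^{-1}(\log s)^L .
\end{align*}

The sum of all contributions is $O(\nu+s^{-1/2})$, which is $O(\nu^{1/(4KL)})$ by \eqref{eq:s}.
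\end{IEEEproof}

\begin{theorem}\label{th:gain}
Consider Model G with $\mb u^0=\mb u^\star$. Except with probability $O(\Lambda^\eta)$, the blind MLE \eqref{eq:mle} satisfies
$$\hat{\mb F}=\mb F\qquad\text{and}\qquad\|\hat{\mb z}-\mb z\|\le2\|\mb W\|.$$
The bound is uniform in $0\le\delta\le1$ and $0<\sigma\le1\le R$.
\end{theorem}

\begin{IEEEproof}
Assume that $\Lambda$ is small, and put $t=\Lambda^{-1/(4KL)}$. Suppose that $\|\mb W\|\le t\sigma$ and $\hat{\mb F}\ne\mb F$. Define $(\mb g',\mb h')$ from $(\hat{\mb z},\hat{\mb u})$ as in \eqref{eq:gh}. Multiplying \eqref{eq:basic} on the right by $\mb B^T$ shows that \eqref{eq:amb} holds with
$$\tau=2t\sigma_1,\qquad\mb A=(\mb F-\hat{\mb F})\mb B^T\ne0.$$
If $\delta Q\le1$, this is impossible, since $2\rho+\tau<1$ by \eqref{eq:calibrated}. If $\delta Q>1$, then $(\mb g,\mb h)$ has bounded density, and $\nu\lesssim t^{2KL}\Lambda=\Lambda^{1/2}$ by \eqref{eq:sameload}. Proposition~\ref{pr:main} and \eqref{eq:noise} complete the proof.
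\end{IEEEproof}

\textbf{Remark 1}: The vector $\mb u^\star$ is needed only for uniformity as $\delta\to0$. For fixed $\delta>0$ and any fixed nominal vector, we can take $\mb B=\mb I$. Theorems~\ref{th:fast} and~\ref{th:gain} then hold with constants that also depend on $\delta$ and $\mb u^0$. This includes miscalibrated versions of the Gaussian integer moduli in \cite{Li_2025}.

\subsection{A Matching Sufficient Condition for Unknown Phases and One Sample}
We use two classical estimates \cite[Chs.~1 and 4]{IK}. For $x\ge1$, the number of $\mathsf a\in\G$ with $|\mathsf a|^2\le x$ is $\pi x+O(x^{1/3})$. For each $\gamma>0$, the number $r_2(n)$ of $\mathsf a\in\G$ with $|\mathsf a|^2=n\ge1$ is at most $C_\gamma n^\gamma$.

\begin{theorem}\label{th:phase}
Consider Model P with $K=1$, so that $\Lambda=R^{L+1}\sigma^{L-1}$. Except with probability $O(\Lambda^\eta)$, the blind MLE satisfies $\hat{\mb F}=\mb F$ and $|\hat{\mathsf N}_1-\mathsf N_1|\le2\|\mb W\|$.
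\end{theorem}

\begin{IEEEproof}
Assume that $\Lambda$ is small, and let $t$ be a sufficiently small fixed positive power of $1/\Lambda$. Put $\tau=2t\sigma$ and $\nu=R^{L+1}\tau^{L-1}$. Then $\nu\le1$, and hence $R\tau\le1$. Condition on $r=|\mathsf N_1|$. At a cost of $t^{-2}$ in probability, we may assume $r\ge R/t$. The points $\mathsf x_j=\mathsf N_1\mathsf u_j$, $1\le j\le L$, are now independent and uniform on the circle of radius $r$.

If $\|\mb W\|\le t\sigma$ and $\hat{\mb F}\ne\mb F$, then by \eqref{eq:basic} there are $\mathsf a_1,\ldots,\mathsf a_L\in\G$, not all zero, such that
\begin{equation}\label{eq:radii}
\text{the radii }|\mathsf x_j+\mathsf a_j|\text{ lie in }[0,2R]\text{ and differ by at most }2\tau .
\end{equation}
To bound the probability of \eqref{eq:radii}, define a measure on $[0,2R]$ by
$$m(I)=\sum_{\mathsf a\in\G\setminus\{0\}}\Pr(|\mathsf x_1+\mathsf a|\in I).$$
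Only $|\mathsf a|\le3R$ contribute. For $n=|\mathsf a|^2$, the radius $y=|\mathsf x_1+\mathsf a|$ satisfies $y^2=r^2+n+2r\sqrt n\cos\theta$ with $\theta$ uniform. Put $\alpha=(r-y)^2$ and $\beta=(r+y)^2$. Then
\begin{equation}\label{eq:heron}
4r^2n\sin^2\theta=(n-\alpha)(\beta-n),
\end{equation}
and $m$ has density
\begin{equation}\label{eq:density}
\frac{2y}{\pi}\sum_{\alpha<n<\beta}\frac{r_2(n)}{\sqrt{(n-\alpha)(\beta-n)}}.
\end{equation}
Write $e(n,y)=\min\{n-\alpha,\beta-n\}$. Suppose that the sum of $r_2(n)$ over every interval of length $b$ in $[0,9R^2]$ is at most $Mb$. Group the terms of \eqref{eq:density} by $lb\le e(n,y)<(l+1)b$. Those with $e(n,y)\ge b$ sum to at most a constant times
\begin{equation}\label{eq:bulk}
y\sum_{1\le l\le(\beta-\alpha)/b}\frac{Mb}{\sqrt{lb(\beta-\alpha)}}\lesssim MR .
\end{equation}

We apply this twice. First take $b=R^{2/3}$, for which the circle estimate gives $M=O(1)$. Write $m=m_0+m_1$, where $m_0$ collects the terms with $e(n,y)\ge R^{2/3}$. Then $m_0$ has density $O(R)$. For the terms of $m_1$, \eqref{eq:heron} and $\beta-\alpha\le8rR$ give $|\sin\theta|\lesssim\sqrt t\,R^{1/3}/|\mathsf a|$. Summing these probabilities over $\mathsf a$, we obtain
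\begin{equation}\label{eq:mass}
m_1([0,2R])\lesssim\sqrt t\,R^{4/3}.
\end{equation}

Next take $b=1$ and $M=O(R^{\gamma})$, where $\gamma=1/(6L)$. Let $I\subseteq[0,2R]$ be an interval of length at most $4\tau$. By \eqref{eq:bulk}, the terms with $e(n,y)\ge1$ contribute $O(R^{1+\gamma}\tau)$ to $m(I)$. As $y$ runs through $I$, both $\alpha$ and $\beta$ move by $O(R\tau)=O(1)$. The other terms therefore involve $O(1)$ values of $n$, and so $O(R^\gamma)$ points $\mathsf a$. For each of them, $y\in I$ confines $\cos\theta$ to an interval of length $O(t\tau)$, which has probability $O(\sqrt{t\tau})$. Thus
\begin{equation}\label{eq:interval}
m(I)\lesssim\sqrt t\,\kappa,\qquad\kappa=R^\gamma(R\tau+\sqrt\tau).
\end{equation}
Since $L\ge2$,
\begin{equation}\label{eq:kappa}
R^{4/3}\kappa^{L-1}\lesssim R^{3/2}\big((R\tau)^{L-1}+\tau^{(L-1)/2}\big)\lesssim\sqrt\nu .
\end{equation}

If some $\mathsf a_j$ in \eqref{eq:radii} is zero, then a nonzero translate in another channel has radius within $2\tau$ of $r$. By \eqref{eq:interval} and \eqref{eq:kappa}, this has probability $O(\sqrt t\,\nu^{1/(2L-2)})$.

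For the case in which all $\mathsf a_j$ are nonzero, use independence and a union bound. The probability is at most the $m^{\otimes L}$-measure of the $L$-tuples of diameter at most $2\tau$. Expand $m=m_0+m_1$. The term $m_0^{\otimes L}$ contributes $O(R^2(R\tau)^{L-1})=O(\nu)$. Every other term has a factor $m_1$. Integrating the remaining coordinates first, we find from \eqref{eq:mass}--\eqref{eq:kappa} that it contributes $O(t^{L/2}\sqrt\nu)$. Since $\nu=(2t)^{L-1}\Lambda$, these bounds and \eqref{eq:noise} prove the theorem.
\end{IEEEproof}

\subsection{Dynamic Range of Uncalibrated SR-ADCs}
Define
$$R_{\rm G}=\min\Big\{\sigma^{1-L},\ \big(\sigma^{K-1}\delta\big)^{-\frac{L-1}{K+L-1}}\Big\},\qquad R_{\rm P}=\sigma^{-\frac{L-1}{L+1}},$$
where the second term of the minimum is infinite for $\delta=0$.

\begin{corollary}\label{cor:range}
Let $R^*=R_{\rm G}$ in Model G, and $R^*=R_{\rm P}$ in Model P with $K=1$. For every $0<p_0<1/2$ there are $c_1,c_2>0$, depending only on $K,L,p_0$, with the following properties.
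\begin{enumerate}
\item If $R\ge c_2R^*$, then every estimator has $\|\hat{\mb z}-\mb z\|>1$ with probability at least $1-p_0$, whatever the nominal moduli.
\item If $1\le R\le c_1R^*$, and $\mb u^0=\mb u^\star$ in Model G, then the blind MLE finds all folding Gaussian integers with probability at least $1-p_0$.
\item In Model G, under the conditions of 2), the fast algorithm has the same guarantee on a block of $K'=\lceil KL/(L-1)\rceil$ samples.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Let $R_1,R_2$ be the two terms of the minimum defining $R_{\rm G}$. By \eqref{eq:load}, in Model G,
$$\Lambda\asymp(R/R_1)^{2K}+(R/R_2)^{2(K+L-1)}.$$
In Model P with $K=1$, $\Lambda=(R/R_{\rm P})^{L+1}$. So 1) and 2) follow from Theorems~\ref{th:converse}--\ref{th:phase}. For 3), let $\Lambda'$ be the load for $K'$ samples. If $\Lambda\le1$, then $Q^2\sigma^{2L}\le1$, and
$$J\Lambda'=(Q^2\sigma^{2L})^{K'}J^L\le\Lambda^{L/(L-1)}.$$
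Now apply Theorem~\ref{th:fast}.
\end{IEEEproof}

\textbf{Comparison with the MLE C-CRT in \cite{Li_2025}}: That algorithm treats each sample separately. With known moduli, nothing is lost in order by doing so, since $R_{\rm G}=\sigma^{1-L}$ for every $K$. With a calibration error $\delta>0$ in Model G, every sample-by-sample method is limited to a range of order at most $\delta^{-(L-1)/L}$, however small the noise is. Joint processing of two samples already removes this ceiling. For fixed $\delta>0$, the optimal ratio $R/\sigma$ has order $\sigma^{-KL/(K+L-1)}$, and the exponent tends to the calibrated value $L$ as $K$ increases.

\begin{example}
Let $L=3$ and $\sigma=2^{-8}$. For known moduli, $R_{\rm G}=2^{16}$. For $\delta=2^{-6}$, we get $R_{\rm G}=2^4$, $2^{10}$, and $2^{14}$ when $K=1$, $4$, and $16$, respectively. These numbers show the scaling only, because they omit the constants of Corollary~\ref{cor:range}.
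\end{example}

\section{Conclusion}\label{sec:conclusion}
Robust reconstruction from complex remainders does not require prior knowledge of the moduli. For fixed numbers of channels and random samples, and uniformly distributed gain errors, we found the optimal dynamic range up to constants at every calibration accuracy. We did the same for one sample and equal-magnitude moduli with uniformly random phases.

Two questions are not settled here. Our fast algorithm needs $J\Lambda$, rather than $\Lambda$, to be small, and we do not know whether polynomial time in $\log(2Q)$ is possible without the extra samples. In Model P with $K\ge2$, we have proved only the necessary condition.

\section*{Appendix: Proofs of Properties \ref{p:mink} to \ref{p:bad}}
\textbf{Property \ref{p:mink}}: Let $\lambda_1\le\cdots\le\lambda_{2d}$ be the successive minima of the real lattice $V\cap\G^L$ in the norm $\|\cdot\|_*$. Minkowski's second theorem \cite[Ch.~VIII]{Cassels} states that $\lambda_1\cdots\lambda_{2d}\le4^dH(V)/v_*$. Any $2i-1$ vectors independent over $\mathbb R$ span a complex space of dimension at least $i$. So we can successively choose independent $\mb k_i$ with $\|\mb k_i\|_*^2\le\lambda_{2i-1}^2\le\lambda_{2i-1}\lambda_{2i}$.

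\textbf{Property \ref{p:count}}: The $d$ given vectors and their multiples by $\mathrm i$ span a parallelepiped inside the ball of radius $2d$. Its lattice translates cover $V$, so it contains a fundamental domain of volume $H(V)$. The translates of this domain by the lattice points of the unit ball are disjoint and lie in the ball of radius $2d+1$. Comparing volumes proves the claim.

\textbf{Property \ref{p:short}}: A fixed $\mb k\ne0$ confines $\mb h$ to a set of volume $O(\mu^2\rho^{-2}\|\mb k\|^{-2})$. The sum of $\|\mb k\|^{-2}$ over $0<\|\mb k\|\le\mu/\tau$ is $O((\mu/\tau)^{2L-2})$, because $L\ge2$.

\textbf{Property \ref{p:bad}}: We have $\omega^L=(2+\mathrm i)/(2-\mathrm i)$. So $(2-\mathrm i)\omega$ is a root of $x^L-(2+\mathrm i)(2-\mathrm i)^{L-1}$, which is irreducible over $\mathbb Q(\mathrm i)$ by Eisenstein's criterion at $2+\mathrm i$. Hence $(2-\mathrm i)^{L-1}\mb k^T\mb u^\star$ is a nonzero algebraic integer. Its norm from $\mathbb Q(\mathrm i,\omega)$ to $\mathbb Q(\mathrm i)$ is a nonzero Gaussian integer, and so has magnitude at least one. All conjugates of $\omega$ have magnitude one, so each of the other $L-1$ factors of this norm is $O(\|\mb k\|)$.

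\end{document}
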